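# The best window width and its test graph: minimax accuracy for a univariate density

Claude

*Autonomous unpublished manuscript*

## Summary

Silverman's test graph theorem gives, to first order, the size of the noise in the second derivative of a kernel density estimate whose window width is suited to uniform error. Here the width is the one that minimizes the uniform error for the sample in hand. For univariate densities of Hölder smoothness $s>2$, this width and the corresponding size of the noise are recovered from the data with relative error of order $n^{-(s-2)/(10s+5)}(\log n)^{1/10}$ in probability, without knowledge of $s$. No method achieves a smaller order uniformly over a sufficiently large Hölder ball. The kernel must be symmetric, smooth, of second order and of bounded support, and must satisfy one integral inequality; Silverman's piecewise quartic qualifies.

*Some key words*: Adaptation; Density estimation; Kernel; Minimax rate; Test graph; Uniform error.

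## 1. Introduction

Let $P_n$ be the empirical distribution of $n$ independent observations from a distribution $P$ on the line with density $f$. Write $K_h(x)=h^{-1}K(x/h)$, so that the kernel estimate with window width $h$ is $f_n(\cdot,h)=K_h*P_n$. Silverman (1978) proposed choosing $h$ by inspecting the test graph $f_n''$. His Theorem 1 states that, if $f''$ is uniformly continuous and the width gives the best rate of uniform consistency, then the extremes of $f_n''-E(f_n'')$ tend in probability to $\pm k\sup|f''|$, where $k$ depends only on the kernel. His proof uses the width at which the largest bias equals the largest random error. That width has the right order but need not minimize the error, and the theorem gives no rate of convergence.

Much more is now known about the random error. Exact laws of the logarithm were obtained by Stute (1982) and Giné & Guillou (2002), and results uniform in the width by Einmahl & Mason (2005) and Varron & Van Keilegom (2011). Lepski (2013) gives a data-based width satisfying an oracle inequality for uniform error, up to a constant factor. These results do not say how closely the best width can be located. For integrated squared error that question was answered by Hall & Marron (1987, 1991): the width minimizing the loss can be estimated with relative error of order $n^{-1/10}$, and no better. I know of no corresponding result for uniform error.

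This paper supplies one. The limit in the test graph theorem is replaced by a statistic whose error is polynomially small when $f$ has smoothness $s>2$, and the order of that error, including its logarithmic factor, is shown to be minimax. The method, the conditions on the kernel and the theorem are given in §2, and some consequences in §3. The proofs occupy §§4–6.

## 2. Description of the method

Unqualified suprema and integrals are over the real line. The kernel is assumed to satisfy the following conditions:

(a) $K$ is even and has bounded support, $\int K=1$, and $\mu=\int x^2K(x)\,dx\ne0$;

(b) $K$ is twice continuously differentiable, $K''$ is absolutely continuous, and $K'''$ has bounded variation;

(c) $\int x^2K'(x)^2\,dx<\frac32\int K^2$.

Let $\hat h$ minimize $\sup|f_n(\cdot,h)-f|$ over all $h>0$. For a bounded function $\phi$, put
$$T^\pm(h,\phi)=\sup\,\pm\{f_n''(\cdot,h)-(K_h)''*\phi\},\qquad \hat T^\pm=T^\pm(\hat h,f).$$
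Thus $\hat T^+$ and $-\hat T^-$ are the extremes of $f_n''-E(f_n'')$ at the best width.

The method replaces $f$ by a pilot estimate $\tilde f$, defined in (3) below. Let $\tilde h$ minimize $\sup|f_n(\cdot,h)-\tilde f|$, and put $\tilde T^\pm=T^\pm(\tilde h,\tilde f)$. Both minima are attained with probability tending to one; any measurable convention may be used when a minimizer is absent or not unique.

Silverman's constant is $k=\frac12|\mu|\{\int(K'')^2/\int K^2\}^{1/2}$. Let $\theta(f)$ be the minimizer over $\theta>0$ of
$$\theta^{-4/5}\sup\left\{\frac{|f''|}{\sup|f''|}+\theta\Big(\frac f{\sup f}\Big)^{1/2}\right\},\tag{1}$$
which is a strictly convex function of $\log\theta$.

For $s>2$, let $s_0$ be the largest integer less than $s$. Let $\mathcal F(s,B)$ consist of the densities with $\sup f\ge1/B$ whose derivatives of orders $0,\dots,s_0$ are bounded by $B$ and which satisfy $|f^{(s_0)}(x)-f^{(s_0)}(z)|\le B|x-z|^{s-s_0}$. Put
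$$\varepsilon_n=n^{-(s-2)/(10s+5)}(\log n)^{1/10}.\tag{2}$$

**THEOREM 1.** *Let $K$ satisfy (a)–(c).*

(i) *If $f''$ is uniformly continuous, then $\frac45\le\theta(f)\le5$ and, in probability,*
$$\hat T^\pm\to\theta(f)\,k\sup|f''|,\qquad \tilde T^\pm/\hat T^\pm\to1,\qquad\tilde h/\hat h\to1.$$

(ii) *For every $s>2$ and $B>0$,*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F(s,B)}\operatorname{pr}_f\left(\Big|\frac{\tilde h}{\hat h}-1\Big|+\Big|\frac{\tilde T^\pm}{\hat T^\pm}-1\Big|>C\varepsilon_n\right)=0.$$

(iii) *For every $s>2$ and all sufficiently large $B$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{S_n}\sup_{f\in\mathcal F(s,B)}\operatorname{pr}_f\left(\Big|\frac{S_n}{\hat h}-1\Big|>c\varepsilon_n\right)\ge c,$$
*the infimum being over all statistics. The same holds with $\hat T^+$ or $\hat T^-$ in place of $\hat h$.*

Part (i) is close to the known laws of the logarithm. The contribution lies in (ii) and (iii).

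To define the pilot, fix an even function $\varphi$ whose Fourier transform is infinitely differentiable, has bounded support and equals one near zero. Put
$$\psi(x)=\varphi(x)-\tfrac12\varphi(\tfrac12x),\qquad c_\psi=\Big(\int\psi^2\Big)^{1/2}+2\int|x|^{1/2}|\psi'(x)|\,dx.$$
Let $j_0=\lceil(\log n)^{1/2}\rceil$, $\bar f=\varphi_{2^{-j_0}}*P_n$ and $\hat\Delta_j=\psi_{2^{-j}}*P_n$. Divide the line into *cells* $I$ of length $w=\exp\{-(\log n)^{1/4}\}$, and define
$$\|\phi\|_j=(\log n)^{-1/2}\sup|\phi|+\sup_Iw^{-1}\int_I|\phi|,$$
omitting the second term when $2^j>n^{1/5}/\log n$. Then
$$\tilde f=\bar f+\sum_{j>j_0,\ 2^j\le n^{1/4}}\hat\Delta_j\,1(\|\hat\Delta_j\|_j>\Theta_j),\qquad \Theta_j=3c_\psi(2^jn^{-1}\sup|\bar f|)^{1/2}.\tag{3}$$
Neither $s$ nor $B$ is used.

Minimizing the distance to a better pilot is the idea of Devroye's (1989) double kernel method. Keeping or discarding whole resolution levels follows Kerkyacharian, Picard & Tribouley (1996). The construction is asymptotic, and no claim is made for it in small samples.

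The order (2) has a simple explanation. Near a normal density, the best width often occurs where two competing peaks of the error have equal height. As functions of $\log h$, their heights have relative slopes of order $(\log n)^{-1/2}$. Their relative heights can be learnt only to order $n^{-s/(2s+1)}(n/\log n)^{2/5}$. Dividing the second quantity by the first gives $\varepsilon_n$.

## 3. Some applications

For Silverman's piecewise quartic, $\int x^2(K')^2/\int K^2=1012/997$, and (a)–(c) hold. They also hold for kernels proportional to $(1-x^2)_+^j$ with integer $j\ge3$, for which the ratio is $3j/(4j-2)$. The normal kernel is not covered, because its support is unbounded.

If $f$ and $|f''|$ have a common maximizer, as for a normal density, then (1) equals $\theta^{-4/5}(1+\theta)$ and $\theta(f)=4$. The test graph at the best width then has four times the noise of the test graph at Silverman's balancing width, which corresponds to $\theta=1$.

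No single constant serves for all densities. Form $f$ from two disjoint rescaled copies of $(1-x^2)_+^4$, chosen so that $|f''|/\sup|f''|$ and $(f/\sup f)^{1/2}$ equal $(1,\frac15)$ at one centre and $(\frac15,1)$ at the other. Then (1) is $\theta^{-4/5}\max(1+\frac15\theta,\frac15+\theta)$, and $\theta(f)=1$.

The use of a statistic in (ii) is essential. A remark at the end of §6 shows that, at the normal density, no nonrandom sequence approximates $\hat h$ or $\hat T^\pm$ with relative error $o_p\{(\log n)^{-1/2}\}$.

Finally, the triangle inequality and Lemmas 1 and 2 give, uniformly over $\mathcal F(s,B)$,
$$\sup|f_n(\cdot,\tilde h)-f|=\{1+O_p(\varepsilon_n)\}\inf_{h>0}\sup|f_n(\cdot,h)-f|.$$
The exponent in (2) is $2/45$ when $s=4$, and it increases to the Hall–Marron value $1/10$ as $s\to\infty$.

## 4. The theoretical background

In this section $f$ is either fixed, with $f''$ uniformly continuous, or an arbitrary member of $\mathcal F(s,B)$. In the second case, called the Hölder case, all estimates are uniform over the class. Positive constants $c$ and $C$ may change from line to line. *With high probability* means with probability tending to one.

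In both cases $f$, $f'$ and $f''$ are bounded and vanish at infinity, as is seen by comparing $f$ with its convolution with a narrow smooth kernel. Taylor's theorem at the mode, together with $\int f=1$, gives $\sup|f''|\ge c$. Rescaling $K$ does not affect the theorem, so suppose that its support lies in $[-\frac14,\frac14]$.

Write $\theta=\theta(f)$, $R=\int K^2$ and
$$u=(\tfrac25\log n)^{1/2},\qquad p=\mu f''/\sup|\mu f''|,\qquad q=(f/\sup f)^{1/2}.$$
By (1), the function $\Psi(t)=\sup(|p|e^{2t}+\theta qe^{-t/2})$ has its minimum $\Psi_0$ at $t=0$. Zero is a subgradient there, so some convex combination $(\bar p,\bar q)$ of the maximizing pairs $(|p|,q)$ satisfies $4\bar p=\theta\bar q=\frac45\Psi_0$. Since $\Psi_0\ge\max(1,\theta)$, it follows that $\frac45\le\theta\le5$. It also follows that
$$\Psi(t)\ge\tfrac15\Psi_0(e^{2t}+4e^{-t/2}).\tag{4}$$

Define $h_0$ and $\beta$ by
$$\beta=\tfrac12h_0^2\sup|\mu f''|,\qquad u\{R\sup f/(nh_0)\}^{1/2}=\theta\beta,$$
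so that $h_0\asymp u^{2/5}e^{-u^2/2}$. Use the coordinates $x=h_0y$ and $h=h_0e^t$, regarding functions of $x$ also as functions of $y$. Put
$$Y(y,t)=\{f_n(x,h)-f(x)\}/\beta,\qquad b=E(Y),\qquad L_D(t)=\sup|Y(\cdot,t)-D|.$$
Here $D$ is any continuous function vanishing at infinity. The widths $\hat h$ and $\tilde h$ correspond to $D=0$ and $D=(\tilde f-f)/\beta$.

Let $\omega$ be the modulus of continuity of $f''$. Replacing $f$ locally by its Taylor quadratic gives, for bounded $t$,
$$\partial_t^ib=2^ipe^{2t}+O\{\omega(h_0)\}\quad(i=0,1,2),\qquad \partial_yb,\ \partial_y^2b,\ \partial_y\partial_tb=O\{\omega(h_0)\}.\tag{5}$$

The random error is approximated by a Gaussian process, as in Bickel & Rosenblatt (1973). Let $F_n$ and $F$ be the distribution functions of $P_n$ and $P$. By Komlós, Major & Tusnády (1975), there is a Brownian bridge $\mathbb B$ such that $\sup|F_n-F-n^{-1/2}\mathbb B\circ F|\le Cn^{-1}\log n$ with high probability. On a suitable space,
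$$\mathbb B\{F(x)\}=\int_{-\infty}^xf^{1/2}dW-F(x)\int f^{1/2}dW,$$
where $W$ is a two-sided Wiener process.

By Lévy's modulus of continuity, with high probability $|\mathbb B(a)-\mathbb B(a')|\le2\{(|a-a'|+n^{-1})\log n\}^{1/2}$ for all $a,a'$. Integration by parts then gives, simultaneously for all $x$, $h$ and integrable $G$ of bounded variation,
$$|G_h*(P_n-P)(x)|\le\frac{2(\log n)^{1/2}}{n^{1/2}h}\int|F(x-hz)-F(x)|^{1/2}|dG(z)|+\frac{C\log n}{nh}\int|dG|.\tag{6}$$
Similarly, for fixed $G$ and with high probability, uniformly in $x$ and $h\ge n^{-1/3}$,
$$G_h*(P_n-P)(x)=n^{-1/2}\int G_h(x-z)f(z)^{1/2}dW(z)+O(un^{-1/2}).\tag{7}$$

Fix $A$ and let $|t|\le A$. By (6), $Y-b$ and its derivatives up to order two are $O(q)+o(1)$. In particular they are bounded, and are $o(1)$ outside $\mathcal X=\{x:f(x)\ge1/u\}$. Define
$$W_0(z)=h_0^{-1/2}W(h_0z),\qquad H_{y,t}(z)=(Re^t)^{-1/2}K\{e^{-t}(y-z)\},\qquad Z(y,t)=\int H_{y,t}\,dW_0.$$
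In $L^2$ the function $H=H_{y,t}$ has norm one, and $H$, $\partial_yH$ and $\partial_tH$ are orthogonal. Moreover
$$\lambda=\|\partial_tH\|^2=-\langle\partial_t^2H,H\rangle=R^{-1}\int x^2(K')^2-\tfrac14 .$$
This is positive, and condition (c) says that $\lambda<\frac54$.

The next device comes from functional laws for increments (Révész, 1979; Deheuvels & Mason, 1992). Consider an interval of fixed length, and let $\mathcal K$ be the compact set of primitives of functions of $L^2$ norm at most one. By Schilder's (1966) theorem, for each $\epsilon>0$ the increment process of $W_0/u$ is at uniform distance at least $\epsilon$ from $\mathcal K$ with probability at most $\exp\{-\frac12(1+c_\epsilon)u^2\}$ for large $u$, where $c_\epsilon>0$. Let $\epsilon\to0$ so slowly that this probability is at most $\exp(-\frac12u^2-u)$. Call the interval *regular* if the distance is less than $\epsilon$.

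Call the intervals $i\le y\le i+1$, for integer $i$, *blocks*. Only $O(u/h_0)$ blocks meet $\mathcal X$. With high probability, therefore, the neighbourhoods of radius $e^A+5$ of all these blocks are regular.

On such a neighbourhood the increments of $W$ are $O(uh_0^{1/2})$, and the variation of $f^{1/2}$ is $O(u^{1/2}h_0)$. For $G$ of bounded support, integration by parts thus allows $f(z)$ in (7) to be replaced by $f(x)$. Hence, near each of these blocks,
$$Y=b+\theta qe^{-t/2}Z/u+O(un^{-1/2}/\beta),\tag{8}$$
$$Z(y,t)/u=\langle H_{y,t},\gamma\rangle+o(1),\qquad\|\gamma\|\le1,\tag{9}$$
where $\gamma$ is random and depends on the block. Both relations may be differentiated twice in $(y,t)$, with $q$ held fixed and the same remainders, since the differentiated kernels have bounded variation.

**LEMMA 1.** *Let $\kappa=\theta k\sup|f''|$. With high probability, uniformly for $|t|\le A$,*
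$$|Y|\le|p|e^{2t}+\theta qe^{-t/2}+o(1),\qquad L_0(t)=\Psi(t)+o(1),\qquad T^\pm(h_0e^t,f)=\kappa e^{-5t/2}+o(1).$$
*The last function is Lipschitz in $t$, with derivative $-\frac52\kappa e^{-5t/2}+o(1)$ almost everywhere. Further, if $d_n\to0$, then with high probability every $L_D$ with $\sup|D|\le d_n$ attains its minimum over the real line, and its minimizers are uniformly $o(1)$.*

*Proof.* The first inequality follows from (5), (6), (8) and (9).

For the lower bound on $L_0$, fix $t$ and a point attaining $\Psi(t)$. If $f<2/u$ there, the bias alone suffices. Otherwise, within distance $w$ of that point there are $n^{1/5-o(1)}$ independent standard normal values of $Z$, whose extremes are $\pm u\{1+o_p(1)\}$. Thus $L_0(t)\ge\Psi(t)-o_p(1)$. Uniformity in $t$ follows because $\partial_tY$ is bounded.

The same argument with $K''$ in place of $K$ gives the limit of $T^\pm$ and its Lipschitz property. At a point attaining $T^\pm$, the analogue of (9) forces $\pm\gamma$ to be within $o(1)$ in $L^2$ of the normalized kernel formed from $K''$. That kernel is orthogonal to its own $t$-derivative, which has bounded variation by (b). Both one-sided $t$-derivatives of the signed noise at this point are therefore $-\frac52\kappa e^{-5t/2}+o(1)$. The derivative of $T^\pm$, where it exists, lies between them.

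It remains to exclude extreme widths. First, $\sup|K_h*f-f|\ge c\min(h^2,1)$. For small $h$ this follows from Taylor's theorem, and for large $h$ from $\sup|K_h*f|\le C/h$. Suppose that it failed on an intermediate compact range. Moving the modes to the origin and taking a locally uniform limit would give a nonzero integrable $f_\infty\ge0$ with $K_h*f_\infty=f_\infty$. The Fourier transform of $K$ would then equal one near zero, contradicting $\mu\ne0$. With (6), this gives
$$L_0(t)\ge c\min(e^{2t},h_0^{-2})-C\qquad(t\ge0).$$

Next let $h_1=h_0e^{-A'}$ and $h\le\epsilon h_1$, where $A'>0$ and $0<\epsilon<1$ are fixed. Then
$$K_{h_1}*\{f_n(\cdot,h)-f\}=f_n(\cdot,h_1)-f+(K*K_{h/h_1}-K)_{h_1}*(P_n-P)+O(h_1^2).$$
The function $K*K_{h/h_1}-K$ has variation at most $C\epsilon$. By (6), for all these $h$,
$$L_0(t)\int|K|\ge(\theta-C\epsilon)e^{A'/2}-C.$$
Take $\epsilon$ small and then $A'$ large. For some fixed $A$ it follows that $L_0\ge\Psi_0+1$ on $|t|\ge A$ with high probability. The last assertion of the lemma now follows from (4). $\square$

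In the Hölder case put $r=n^{-s/(2s+1)}$ and $\delta=r/\beta$. Then $\delta=O(n^{-c})$, $u\delta\asymp\varepsilon_n$, and the remainder in (8) is $o(\delta)$. Write $\Delta_j=E(\hat\Delta_j)$ and $\sigma_j=(2^j/n)^{1/2}$.

**LEMMA 2.** *Let $D=(\tilde f-f)/\beta$. Then $\sup|D|\to0$ in probability. In the Hölder case, with high probability, $\sup|D|\le Cu\delta$, $\sup|\partial_yD|=o(\delta)$ and*
$$|\tilde f-f|\le r+\Gamma+\sum_{j_0<j\le J}|\hat\Delta_j-\Delta_j|.\tag{10}$$
*Here $J$ and $\Gamma$ are nonrandom, $2^J\asymp n^{1/(2s+1)}$ and $0\le\Gamma\le Cur$. The function $\Gamma$ has average at most $Cr$ on every cell and oscillation $o(r)$ on every block.*

*Proof.* Put $S_I=w^{-1}\int_I|\hat\Delta_j-\Delta_j|$, so that $E(S_I)\le(\sup f\int\psi^2)^{1/2}\sigma_j$. The inequality of Efron & Stein (1981) bounds $\operatorname{var}(S_I)$ by $\frac12n$ times the mean squared change caused by resampling one observation. Since
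$$\sum_I\Big\{\int_I|\psi_{2^{-j}}(z-x)|\,dz\Big\}^2\le\Big(\int|\psi|\Big)^2,$$
it gives $\sum_I\operatorname{var}(S_I)\le C/(nw^2)$. Now $2^{j_0}w^2\to\infty$, so Chebyshev's inequality shows that with high probability $S_I\le E(S_I)+o(\sigma_j)$ for all $I$ and all $j>j_0$.

Apply (6) to the supremum part of the norm, and note that $\sup|\bar f|=\sup f+o_p(1)$. With high probability, $\|\hat\Delta_j-\Delta_j\|_j\le\frac12\Theta_j$ at every level in (3). On this event a retained level has $\|\Delta_j\|_j\ge\frac12\Theta_j$, and a discarded level has $\|\Delta_j\|_j\le\frac32\Theta_j$. In either case the error at level $j$ has norm at most $\min(\frac32\Theta_j,\|\Delta_j\|_j)$.

All moments of $\psi$ vanish, so $\sup|\Delta_j|=o(4^{-j})$. The random part of $\bar f$ is uniformly $n^{-1/2+o(1)}$. Levels with $2^j\le n^{1/5}/\log n$ contribute $O(n^{-2/5})=o(\beta)$ to the uniform error. The other levels contribute at most $\sum\min\{Cu\sigma_j,o(4^{-j})\}=o(\beta)$. This proves the first assertion.

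In the Hölder case $\sup|\Delta_j|\le C2^{-js}$, so no level beyond a suitable $J$ of the stated size is retained. Let $\Gamma$ be the sum of $|\Delta_j|$ over all $j>J$ and over those $j_0<j\le J$ with $\|\Delta_j\|_j\le C\sigma_j$, where $C$ is large enough to include every discarded level. Geometric summation gives (10), the bound on $\sup|D|$, and the bounds on the size and averages of $\Gamma$.

Bernstein's inequality for band-limited functions shows that differentiating in $x$ multiplies the uniform bound at level $j$ by at most $C2^j$. Hence $\tilde f-f$ and $\Gamma$ have Lipschitz constants $O(ur2^J)$. Since $uh_02^J\to0$, the remaining assertions follow. $\square$

For bounded $t$,
$$|T^\pm(h,\tilde f)-T^\pm(h,f)|\le h^{-2}\sup|\tilde f-f|\int|K''|\le C\sup|D|.\tag{11}$$
Lemmas 1 and 2 and inequality (11) prove part (i) of Theorem 1.

## 5. The accuracy of the method

Assume the Hölder case. A bound on $\sup|D|$, combined with convexity, gives only the order $\varepsilon_n^{1/2}$. To reach $\varepsilon_n$, the distance between two minimizers is written as the measure of the set on which two slopes have opposite signs. This happens mainly when two peaks are nearly tied, and the probability of a near tie is bounded for each fixed $t$.

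Call $D$ *admissible* if $\sup|D|\le1/u$. By Lemma 1 there are sequences $\tau,\eta\to0$, both at least $1/u$ and with $\tau^2\le\eta/4$, for which the following holds with high probability for every admissible $D$. The minimizers of $L_D$ lie in $(-\tau,\tau)$; for $|t|\le\tau$ we have $L_D(t)\ge\Psi_0-\eta/2$; and every point attaining $L_D(t)$ satisfies $|p|+\theta q\ge\Psi_0-\eta$. Henceforth $|t|\le\tau$.

Put $m=2|p|-\frac12\theta q$ and $m_0=(\frac54-\lambda)/5$, so that $0<m_0<\frac14$. Call a cell *flat* if it contains a point with $|p|+\theta q\ge\Psi_0-\eta$ and $|m|\le m_0$. Call a block flat if it meets a flat cell, and let $\mathcal U$ be the union of the flat blocks. On $\mathcal U$,
$$|p|+\theta q=\Psi_0+o(1),\qquad|m|\le m_0+o(1),\qquad|p|\ge\tfrac1{11},\qquad\theta q\ge\tfrac23.$$
With $\varsigma=\operatorname{sgn}p$, define
$$\underline M(t)=\Psi_0-\eta+t^2,\qquad M_D(t)=\max\Big[\underline M(t),\ \sup_{\mathcal U}\varsigma\{Y(\cdot,t)-D\}\Big].$$
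Call $(y,t)$ *high* if $|Y(y,t)|\ge\Psi_0-2\eta$.

**LEMMA 3.** *With high probability the following hold for all admissible $D$.*

(I) *$M_D(t)-\frac12m_0t^2$ is convex. This remains true if $\mathcal U$ is replaced by a closed subset.*

(II) *$L_D\ge M_D$, and $L_D$ is first strictly decreasing and then strictly increasing. Wherever $L_D'$ exists, either $L_D=M_D$ or $|L_D'|\ge\frac12m_0$.*

(III) *If $y\in\mathcal U$ and $(y,t)$ is high, then $\varsigma\partial_y^2Y(\cdot,t)\le-c$ on a neighbourhood of $y$ of fixed length. Any high point $(y',t)$ with $|y'-y|\le3$ has $y'-y=o(1)$.*

*Proof.* Let $\varsigma_1$ be the sign of $Y$ at a high point. Relations (5), (8) and (9) force $\varsigma_1p=|p|+o(1)$ and $q\{1-\langle H_{y,t},\varsigma_1\gamma\rangle\}=o(1)$. Hence $q\|\varsigma_1\gamma-H_{y,t}\|=o(1)$. The differentiated relations give
$$\varsigma_1\partial_tY=m+o(1),\qquad\varsigma_1\partial_t^2Y=2m+(\tfrac54-\lambda)\theta q+o(1).\tag{12}$$
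Outside $\mathcal X$, (12) follows directly from (5) and (6). On $\mathcal U$ we have $\varsigma_1=\varsigma$, and the second derivative in (12) is at least $\frac43m_0-o(1)$.

At every $t$, therefore, $M_D$ is touched from below by a function whose second derivative exceeds $m_0$. This proves (I).

A point attaining $L_D(t)$ is high, and either lies in $\mathcal U$ or has $|m|>m_0$. This gives the alternative in (II). By (12) it also shows that $L_D$ has no interior local maximum, even in the weak sense, which gives the monotonicity. The inequality $L_D\ge M_D$ holds because $L_D>\underline M$.

For (III), $\varsigma\gamma$ is within $o(1)$ of $H_{y,t}$. Now use $\langle\partial_y^2H,H\rangle=-\|\partial_yH\|^2$, and the fact that $\langle H_{y',t},H_{y,t}\rangle$ is bounded away from one when $|y'-y|$ is bounded away from zero. $\square$

For a flat block $i$, let $V_i=V_i(t)$ be the maximum over the block of $\varsigma(b+\theta qe^{-t/2}Z/u)$. Let $V_i^*$ be the largest of $\underline M(t)$ and the $V_j$ with $|j-i|\ge2$. Nonadjacent blocks involve disjoint increments of $W$, so $V_i$ and $V_i^*$ are independent.

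**LEMMA 4.** *For each $t$ there are nonrandom numbers $\ell_t$ and $\rho_i\ge0$, with $\sum\rho_i\le1$ and with $\rho_i\asymp\rho_j$ for blocks meeting the same flat cell, such that $M_0(t)=\ell_t+O_p(u^{-2})$ and*
$$\operatorname{pr}(|V_i-V_i^*|\le\epsilon,\ V_i^*\le\Psi_0+\tfrac1{10})\le C\epsilon u^2\rho_i\qquad(0<\epsilon\le u^{-2}).\tag{13}$$
*The constants, including those implicit in $O_p$, do not depend on $t$.*

*Proof.* The result is trivial if there are no flat blocks. Otherwise let $x_i=ih_0$ and, for $|\ell-\Psi_0|\le\frac14$, put
$$v(x,t,\ell)=\frac{ue^{t/2}\{\ell-|p(x)|e^{2t}\}}{\theta q(x)},\qquad\rho_i(\ell)=\exp\{-\tfrac12v(x_i,t,\ell)^2\}.$$
On $\mathcal U$ we have $\frac12u\le v\le\frac32u$.

Consider a standardized stationary Gaussian process whose correlation is $1-\frac12\lambda_2y^2+o(y^2)$ near zero and is less than one elsewhere. The probability that it exceeds $v$ on an interval of fixed length $T$ is asymptotic to $T\lambda_2^{1/2}(2\pi)^{-1}e^{-v^2/2}$ as $v\to\infty$ (Pickands, 1969). On a block, $b$ and $q$ differ from $p(x_i)e^{2t}$ and $q(x_i)$ by $O(n^{-c})$. Consequently, for levels in the stated range and $z\ge0$,
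$$\operatorname{pr}(V_i>\ell)\asymp\rho_i(\ell),\qquad e^{cz}\le\rho_i(\ell-zu^{-2})/\rho_i(\ell)\le e^{Cz}.\tag{14}$$

Let $\ell_t$ be the least $\ell\ge\underline M(t)$ with $\sum\rho_i(\ell)\le1$, and put $\rho_i=\rho_i(\ell_t)$. There are $O(1/h_0)$ flat blocks, so $\ell_t=\Psi_0+o(1)$. Across a flat cell $p$ and $q$ vary by $o(u^{-2})$, which gives $\rho_i\asymp\rho_j$.

If $\ell_t>\underline M(t)$, then $\sum\rho_j=1$ and each term is $o(1)$. After three blocks are removed, either the even or the odd blocks still carry weight at least $\frac14$. Independence and (14) give
$$\operatorname{pr}(V_i^*<\ell_t-zu^{-2})\le\exp(-ce^{cz})\qquad(z\ge0).\tag{15}$$
This is trivially true when the level is at most $\underline M(t)$. By (14), also $\operatorname{pr}(\max V_i>\ell_t+zu^{-2})\le Ce^{-cz}$ for fixed $z$. With (8), these bounds prove the assertion about $M_0(t)$.

The variable $V_i$ is a convex function of a Gaussian process. Ehrhard's (1983) inequality therefore says that $\Phi^{-1}\{\operatorname{pr}(V_i\le\ell)\}$ is concave in $\ell$, where $\Phi$ is the standard normal distribution function. By (14) this function lies between $0$ and $Cu$ for $|\ell-\Psi_0|\le\frac14$, so its slope is at most $Cu$ for $|\ell-\Psi_0|\le\frac18$. The normal hazard rate at $z\ge0$ is at most $1+z$. Hence the hazard rate of $V_i$ is at most $Cu^2$ on the smaller interval.

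Conditioning on $V_i^*$ and using (14) now bounds the left side of (13) by
$$C\epsilon u^2\rho_i\,E\exp\{Cu^2(\ell_t-V_i^*)_+\}.$$
The expectation is bounded, by (15). $\square$

*Proof of Theorem 1(ii).* Take $D=(\tilde f-f)/\beta$, which is admissible with high probability. Let $\hat t$ and $\tilde t$ minimize $L_0$ and $L_D$.

*Step 1: reduction to the flat blocks.* Between $\hat t$ and $\tilde t$ the functions $L_0$ and $L_D$ are monotone in opposite directions. The integral of $|L_0'|+|L_D'|$ over that interval is therefore at most $2\sup|D|$. Outside a subset of measure at most $4\sup|D|/m_0$, Lemma 3(II) gives $L_0=M_0$ and $L_D=M_D$, and almost everywhere the derivatives agree as well. Thus
$$|\tilde t-\hat t|\le Cu\delta+|\mathcal T|,\qquad\mathcal T=\{t:M_0'(t)M_D'(t)\le0\},\tag{16}$$
where $|\mathcal T|$ is Lebesgue measure. Up to a null set, $\mathcal T$ is the interval between the minimizers $t_0$ and $t_D$ of $M_0$ and $M_D$ on $[-\tau,\tau]$.

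*Step 2: localization.* Fix $0<\alpha<\frac12$, and let $t_-\le t_+$ be the $\alpha$ and $1-\alpha$ quantiles of $t_0$. By Lemma 3(I), the difference $M_0(t_+)-M_0(t_-)$ is at least $\frac12m_0(t_+-t_-)^2$ when $t_0\le t_-$. It is at most the negative of this when $t_0\ge t_+$. By Lemma 4 the difference is within $O_p(u^{-2})$ of a constant, so $t_+-t_-\le C_\alpha/u$.

Convexity also gives $|t_D-t_0|\le C(\sup|D|)^{1/2}=o(1/u)$. With probability at least $1-2\alpha-o(1)$, therefore, $\mathcal T$ lies in a nonrandom interval of length $C_\alpha/u$.

*Step 3: near ties.* Let $t\in\mathcal T$. Suppose first that $M_0(t)$ and $M_D(t)$ are attained at points $y$ and $y'$ of the same or adjacent flat blocks. Lemma 3(III) gives
$$c(y-y')^2\le\varsigma\{Y(y,t)-Y(y',t)\}\le|D(y)-D(y')|\le o(\delta)|y-y'|.$$
Since $\partial_y\partial_tY$ is bounded, $M_0'(t)-M_D'(t)=o(\delta)$, and so $|M_0'(t)|\le\delta$. The same conclusion holds if both maxima equal $\underline M(t)$. By Lemma 3(I), such $t$ form a set of measure at most $2\delta/m_0$.

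In the remaining case let $d_i$ be the maximum of $|D|$ on block $i$. Regard $\underline M(t)$ as the maximum on an extra block, adjacent to no other, on which $D=0$. Then $M_0(t)$ and $M_D(t)$ are attained on distinct nonadjacent blocks $i$ and $j$, whose unperturbed maxima differ by at most $d_i+d_j$. One of these is the overall unperturbed maximum. Choosing the block with the larger $d$ and using (8), we find a flat block $i$ with
$$|V_i-V_i^*|\le2d_i+\delta.\tag{17}$$

*Step 4: the probability of a near tie.* Let $\phi_{ij}$ be the function $\psi_{2^{-j}}(x_i-\cdot)f^{1/2}$ normalized in $L^2$, and put $\zeta_{ij}=\int\phi_{ij}\,dW$. Since $f(x_i)\ge c$, we have $\sup|\phi_{ij}|\le C2^{j/2}$. By (7) and Lemma 2, with high probability
$$d_i\le C\delta\Big(a_i+\sum_{j_0<j\le J}2^{(j-J)/2}|\zeta_{ij}|\Big),\qquad a_i=1+\Gamma(x_i)/r\le Cu.$$
The $a_i$ have bounded average over the blocks meeting any cell. By Lemma 4, $\sum a_i\rho_i\le C$.

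With high probability, also, $|\zeta_{ij}|\le\log n$ and $V_i^*(t)\le\Psi_0+\frac1{20}$ for all $i$, $j$ and $t$. Include the relevant restrictions of this kind in the following events. Relation (17) implies that
$$|V_i-V_i^*|\le C\delta a_i,\qquad\text{or}\qquad|V_i-V_i^*|\le C\delta2^{(j-J)/4}|\zeta_{ij}|\ \text{ for some }j.\tag{18}$$
By (13), the first event has probability at most $C\delta u^2a_i\rho_i$.

In the second event $\zeta_{ij}$ is not independent of the block maxima. Fix $j$, let $\zeta^\dagger$ be an independent standard normal variable, and put
$$dW^\dagger=dW+(\zeta^\dagger-\zeta_{ij})\phi_{ij}\,dx.$$
Then $W^\dagger$ is a Wiener process independent of $\zeta_{ij}$. Replacing $W$ by $W^\dagger$ changes every block maximum by at most
$$C\beta^{-1}n^{-1/2}2^{j/2}|\zeta^\dagger-\zeta_{ij}|\le C\delta2^{(j-J)/2}|\zeta^\dagger-\zeta_{ij}|.$$
Suppose that the second event occurs for this $j$, together with the independent event $|\zeta^\dagger|\le1$. The maxima computed from $W^\dagger$ then satisfy the event in (13) with $\epsilon=C\delta2^{(j-J)/4}(1+|\zeta_{ij}|)\le u^{-2}$. Condition on $\zeta_{ij}$, apply (13), and divide by $\operatorname{pr}(|\zeta^\dagger|\le1)$. The probability for this $j$ is at most $C\delta u^22^{(j-J)/4}\rho_i$.

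Summing over $i$ and $j$ shows that, for each $t$, the events (18) have total probability at most $C\delta u^2$. Integrate over the nonrandom interval of Step 2. The set of $t$ in that interval at which one of them occurs has expected measure at most $C_\alpha u\delta$. Markov's inequality, Step 3 and (16) give
$$\tilde t-\hat t=O_p(u\delta)=O_p(\varepsilon_n).$$
The assertion about $\tilde T^\pm$ follows from (11) and the Lipschitz property in Lemma 1. $\square$

## 6. The lower bound

To prove part (iii) we use a cube of alternatives, as in Assouad (1983), but the coordinate to be changed is selected by the data.

Let $f_0$ be the standard normal density and let $g=n^{-1/(2s+1)}$, so that $r=g^s$ and $nr^2g=1$. Let $\chi$ be infinitely differentiable and supported in $(0,1)$, with $\int\chi=0$ and $\chi=1$ on $[\frac14,\frac12]$. For a vector $\nu$ of signs put
$$f_\nu(x)=f_0(x)+r\sum_{1\le j\le1/g}\nu_j\chi(x/g+j).$$
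For large $B$ and $n$, all these functions belong to $\mathcal F(s,B)$. Call $[-jg,-jg+g)$ the $j$th *segment*.

Sample from $f_\nu$, but compute $p$, $q$, $\theta$, $h_0$ and $\beta$ from $f_0$. This adds only $O(n^{-c})$ to the remainders in (5) and (8). Hence Lemmas 1 and 3 and relation (14) remain valid, uniformly in $\nu$.

Here $\theta=4$ and $\Psi_0=5$, the supremum $\Psi_0$ is attained only at the origin, and $1-|p|\asymp1-q\asymp x^2$ near the origin. The set $\mathcal U$ is a shrinking neighbourhood of the origin containing $|x|\le3/u$, and $L_D=M_D$ for admissible $D$. The sign $\varsigma$ is constant on $\mathcal U$. To simplify notation take it to be positive; otherwise change the signs of $Y$, $Z$ and $D$.

*Step 1: two competing peaks.* For $x$ in $\mathcal U$, $|t|\le1/u$ and $\ell-5=O(u^{-2}\log u)$, expansion gives
$$v(x,t,\ell)=u\{1+\tfrac14(\ell-5)+X+O(u^{-2})\},\qquad cx^2\le X\le Cx^2.$$
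For a small constant $\epsilon_0$, define $\ell_0$ by
$$\exp\{-\tfrac12u^2-\tfrac14u^2(\ell_0-5)\}=\epsilon_0uh_0.$$
Then $\ell_0-5=O(u^{-2}\log u)$. For $|\ell-\ell_0|\le u^{-2}$ and large $n$, with constants independent of $\epsilon_0$,
$$c\epsilon_0uh_0e^{-Cu^2x^2}\le e^{-v^2/2}\le C\epsilon_0uh_0e^{-cu^2x^2}.\tag{19}$$

Let $y$ range over the multiples of $1/u$ for which $h_0y\in[-2/u,-1/u]$ and the fractional part of $h_0y/g$ lies in $[0.3,0.4]$. Let $z$ range over the multiples of $1/u$ with $h_0z\in[1/u,2/u]$. Each range has of order $1/h_0$ points.

For a small constant $a$, let $U_y$ be the event
$$0\le Z(y,0)-v(h_0y,0,\ell_0)\le a^2/u,\qquad|\partial_yZ(y,0)|\le a,\qquad1\le\partial_tZ(y,0)\le2.$$
Define $U_z$ in the same way, but with $-2\le\partial_tZ(z,0)\le-1$. The three normal variables involved are independent. By (19), $\operatorname{pr}(U_y)\asymp\operatorname{pr}(U_z)\asymp h_0$, with constants depending on $a$ and $\epsilon_0$.

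Let $Q_{yz}$ be the event that $V_i(t)\le\ell_0-u^{-2}$ for $t=0,\pm a/u$ and for every flat block at distance at least one from both $y$ and $z$. By (14) and (19), $\operatorname{pr}(Q_{yz})\ge1-C\epsilon_0\ge\frac12$ if $\epsilon_0$ is small. The events $U_y$, $U_z$ and $Q_{yz}$ are independent. Their intersection $E_{yz}$ therefore satisfies $\sum_{y,z}\operatorname{pr}(E_{yz})\ge c$.

Add to $E_{yz}$ the requirement that the neighbourhoods of the blocks containing $y$ and $z$ be regular. By independence of the two sides of the origin, this reduces the sum by at most $Ch_0^{-1}\exp(-\frac12u^2-u)=o(1)$.

The resulting events are disjoint if $a$ is small. Indeed, if $E_{yz}$ and $E_{y'z'}$ both occur, then $Q_{yz}$ forces $|y-y'|\le2$. As in Lemma 3(III), regularity gives $y-y'=o(1)$ and $\partial_y^2Z\le-cu$ between these points. Unless $y=y'$, their values of $\partial_yZ$ differ by at least $c$, which is impossible when $2a<c$. Similarly $z=z'$. Thus
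$$\operatorname{pr}\Big(\bigcup E_{yz}\Big)\ge c.\tag{20}$$

*Step 2: the best width is their crossing point.* Work on $E_{yz}$ and on the high-probability events of §§4–5. Let $N_y(t)$ be the maximum of $Y(\cdot,t)$ within distance three of $y$, and define $N_z(t)$ similarly. At $(y,0)$, relations (5) and (8) give
$$Y=\ell_0+O(a^2u^{-2}),\qquad\partial_yY=O(a/u),\qquad u\,\partial_tY=4\,\partial_tZ+o(1).$$
The last relation uses the fact that $|p|$, $q$ and $Z/u$ all equal $1+o(1/u)$ there.

The second derivatives of $Y$ are bounded. By Lemma 3(III), for $|t|\le a/u$ the point attaining $N_y(t)$ is therefore within $O(a/u)$ of $y$. The same reasoning applies at $z$. If $a$ is small enough, then for almost all $|t|\le a/u$,
$$N_y(0),\,N_z(0)=\ell_0+O(a^2u^{-2}),\qquad3\le uN_y'(t)\le9,\qquad-9\le uN_z'(t)\le-3.\tag{21}$$

Both functions exceed $\ell_0-\frac12u^{-2}$ throughout this interval, and they cross at a point with $|t|\le a/(2u)$. By $Q_{yz}$ and Lemma 3(I), the maximum over the remaining flat blocks stays below $\ell_0-\{1-o(1)\}u^{-2}$. Hence $L_0=\max(N_y,N_z)$ on the interval. By Lemma 3(II), the crossing point is the global minimizer $\hat t$.

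*Step 3: changing one sign.* Let $j^*$ index the segment containing the leftmost maximizer of $|f_n(\cdot,h_0)-f_0|$ on $[-3/u,-1/(2u)]$. This is a function of the data alone. Since $(f_\nu-f_0)/\beta=O(\delta)=o(u^{-2})$, on the event of Step 2 it is the segment containing $h_0y$.

Let $\nu^*$ be $\nu$ with coordinate $j^*$ reversed. Keep the data fixed and replace $f_\nu$ by $f_{\nu^*}$. This is an admissible perturbation. It moves $N_y$ by exactly $\pm2\delta$, leaves $N_z$ unchanged, and changes all other errors by $O(\delta)$. The new best width is again the crossing point, $\hat t^*$ say, and (21) gives
$$|\hat t^*-\hat t|\ge u\delta/9\ge c\varepsilon_n.\tag{22}$$

At a fixed width the replacement changes $T^\pm$ by $O(\delta)=o(\varepsilon_n)$, as in (11). The derivative of $T^\pm$ in Lemma 1 is bounded away from zero. The two values of $\hat T^\pm$, both $\kappa+o(1)$, therefore also differ by at least $c\varepsilon_n$.

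*Step 4: the likelihood ratio.* For a fixed segment $j$, let $l_j$ be the logarithm of the ratio of the density with $\nu_j$ reversed to $f_\nu$. It is supported on that segment and has supremum and variation $O(r)$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives $n|\int l_jf_\nu|\le Cnr^2g=C$.

The Gaussian approximation of §4 now shows that, with high probability and uniformly in $j$, the log likelihood ratio of the sample is $\xi_j+O(1)$, where
$$\xi_j=n^{1/2}\int l_jf_\nu^{1/2}dW,\qquad\operatorname{var}(\xi_j)\le C.$$
The covariances of $\xi_j$ with the three variables defining $U_y$ are $O\{(h_0/g)^{1/2}\}=o(1/u)$. On $U_y$ those variables are $O(u)$, so $E(\xi_j^2\mid U_y)\le C$.

Since $\sum\operatorname{pr}(U_y)\le C$, the probability that some $U_y$ occurs with $|\xi_j|>C_1$ on the segment containing $h_0y$ is at most $C/C_1^2$. Choose $C_1$ so that this is less than half the bound in (20).

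Write $\mathcal L_\nu$ for the likelihood of the sample. We have shown that, for each $\nu$, there is a set $\mathcal A_\nu$ of samples with $\operatorname{pr}_\nu(\mathcal A_\nu)\ge c$ on which $\mathcal L_{\nu^*}\ge c\mathcal L_\nu$ and the separations in Step 3 hold.

*Step 5: conclusion.* Given a statistic $S_n$, let $\mathcal B_\nu$ be the set of samples on which its relative error under $f_\nu$ exceeds $c'\varepsilon_n$. The target may be $\hat h$, $\hat T^+$ or $\hat T^-$. If $c'$ is small, every sample in $\mathcal A_\nu$ belongs to $\mathcal B_\nu$ or to $\mathcal B_{\nu^*}$. Hence
$$\mathcal L_\nu1(\mathcal B_\nu)+\mathcal L_{\nu^*}1(\mathcal B_{\nu^*})\ge c\,\mathcal L_\nu1(\mathcal A_\nu).$$
For each sample the map $\nu\mapsto\nu^*$ is a bijection, because $j^*$ does not depend on $\nu$. Averaging over $\nu$ and integrating over samples gives $\max_\nu\operatorname{pr}_\nu(\mathcal B_\nu)\ge c$. This completes the proof of Theorem 1. $\square$

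Finally, consider the statement in §3 about nonrandom sequences. Sample from $f_0$, and repeat Steps 1 and 2 with $\ell_0$ replaced by $\ell_0\pm au^{-2}$ in the definition of $U_y$ only. For small $a$, the slopes in (21) place the crossing point in $\mp[a/(20u),a/(5u)]$. Thus $\hat t$ falls in each of two intervals, separated by a distance of order $1/u$, with probability bounded away from zero. This proves the statement for $\hat h$.

For $\hat T^\pm$ it is enough, by the derivative in Lemma 1, to check that $T^\pm(h_0,f_0)=\kappa+o_p(1/u)$. Use the analogue of (8) for $K''$, whose Gaussian process is again standardized, stationary and of finite dependence range. Pickands's estimate, summed over the $O(u/h_0)$ blocks meeting $\mathcal X$, bounds its extremes by $u+O_p(u^{-1}\log u)$. On $|x|\le1/u$, where $q=1+O(u^{-2})$, it takes at least $c/(uh_0)$ independent values, and these give the matching lower bound.
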